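\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,babel,float,mathtools,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\NEgap}{\mathrm{NE\text{-}gap}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Seal}{\mathrm{Seal}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{The $\exp(\tilde{\Theta}(\rho H^{2}/\eps))$ Complexity of\\
Two-Player Zero-Sum Markov Games with Misread States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of solving a two-player zero-sum Markov game of horizon $H$ to accuracy $\eps$ when the players misread the current state with probability $\rho$. For games with a bounded number of states, actions and signals, the cost is governed by $K=\min\{H,\rho H^{2}/\eps\}$. Optimistic-follow-the-regularized-leader (OFTRL), run on blocks of $O(1+K)$ steps, finds an $\eps$-approximate Nash equilibrium with $O(1+K)$ bits of memory in $2^{O(K)}\mathrm{poly}(H/\eps)$ operations. Conversely, $\Omega(K)$ bits of memory are necessary. When $K$ grows like a power of $H$, approximating the value takes time $2^{K^{\Omega(1)}}$ unconditionally, and time $2^{o(K/\log K)}$ would refute the exponential time hypothesis. The lower bounds hold even if only one player ever misreads the state and each misreading is corrected one step later. They follow from a structural theorem: every partially observable zero-sum game embeds exactly into a Markov game with this one defect.
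\end{abstract}

\section{Introduction}

Markov games~\cite{shapley,littman} are the basic model of competitive multi-agent reinforcement learning. They are tractable because, once both players see the current state, the rest of the past is irrelevant. Policy optimization uses this fact by placing a no-regret learner at each state. Zhang et al.~\cite{zhang} analyzed optimistic-follow-the-regularized-leader (OFTRL) in this form. Yang and Ma~\cite{yangma} then proved that, in a game with horizon $H$ and with $A$ and $B$ actions, its averaged Markov policy is an $O(H^{5}\log(AB)/T)$-approximate Nash equilibrium after $T$ iterations.

This guarantee assumes that both players read the state exactly and at once. In practice sensors make errors, and even the agents built for StarCraft~II and Dota~2 act on observations that are slightly out of date~\cite{vinyals,berner}. Ignoring an error rate of $\rho$ can cost order $\rho H^{2}$, however many iterations are run. Treating the game as an arbitrary imperfect-information game takes time exponential in $H$. For a single agent there is a much better option, since noisy observations permit planning in quasi-polynomial time~\cite{gmr}. This leads to the following question.

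\begin{itemize}
\item[] \emph{How much memory and computation does an $\eps$-approximate Nash equilibrium require when the players misread the state with probability $\rho$?}
\end{itemize}

\noindent We show that the answer depends on the single quantity
\begin{equation}
K\coloneqq\min\left\{H,\ \rho H^{2}/\eps\right\}.\label{eq:K}
\end{equation}
For games of bounded size, $\Theta(K)$ bits of memory are necessary and sufficient. The running time is $2^{\tilde{\Theta}(K)}$ under the exponential time hypothesis (ETH), and $2^{K^{\Theta(1)}}$ without any hypothesis. A blocked version of OFTRL attains the upper bounds. In particular, the polynomial horizon dependence of~\cite{yangma} is provably lost, for every algorithm, as soon as one player sees the state one step late.

The main new ingredient is an exact embedding. Suppose the max-player always sees the state, and the min-player has a small doubt about it for a single step. It may seem that nothing can stay hidden for long in such a game. We show that this doubt suffices to keep a state hidden from \emph{both} players forever, in such a way that neither profits from tampering with it.

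\subsection{Related work}

\paragraph*{Policy optimization in Markov games.}
Fast rates with exactly observed states are proved in~\cite{zhang,yangma,cen,zma}. We use the theorem of~\cite{yangma} as a black box, and implement it with the kernelized weights of~\cite{farina}. Approximating a partially observed problem by pretending that the state is revealed periodically is an old idea in single-agent planning~\cite{zubek}.

\paragraph*{Partial and delayed observation.}
Games with an information lag go back to Scarf and Shapley~\cite{scarf}; see also~\cite{levy}. Single-agent planning under partial observation is PSPACE-complete~\cite{pt}, but takes quasi-polynomial time under an observability condition~\cite{gmr}. The closest work to ours is that of Liu and Zhang~\cite{liuzhang}. They extend the quasi-polynomial bound to games in which the players share information. They also prove PSPACE-hardness when only the \emph{joint} observation is assumed informative. In our hard games each player's own observation is informative.

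\paragraph*{Refereed games.}
Feige and Kilian~\cite{fk} proved that games run by a polynomial-time referee over private channels capture EXP. Feige and Shamir~\cite{fs} showed that a finite-state verifier can keep its memory with untrusted provers. Lemma~\ref{lem:stack} is a version of their idea, in the style of the stack checkers of~\cite{blum}; we prove it in the exact form that we need. In these works the verifier has a permanently secret state. Removing that secret is the content of our embedding, whose building blocks are one-time pads and one-time authentication tags~\cite{wc}.

\section{Preliminaries}

\paragraph{Games with signals.}
A game $G$ has a horizon $H$, a set $\mathcal{Z}$ of hidden states with a known initial state $z_{1}$, finite action sets $\mathcal{A},\mathcal{B}$, and finite signal sets $\mathcal{C},\mathcal{D}$. At step $h$ the players simultaneously choose $a_{h}$ and $b_{h}$. The min-player pays the max-player $r_{h}(z_{h},a_{h},b_{h})$, and $(z_{h+1},c_{h},d_{h})$ is drawn from $\PP_{h}(\cdot\mid z_{h},a_{h},b_{h})$. The max-player observes only $c_{h}$, and the min-player only $d_{h}$. Rewards lie in $[0,1]$ unless stated otherwise. If $\mathcal{Z}$ is finite, we call $G$ finite, and its \emph{size} $\Lambda$ is the maximum of $2$ and the cardinalities of these five sets.

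A \emph{Markov game} $M$ is a finite game in which both signals equal the next state. We write $s_{h}$ for its states, and $S,A,B$ for its numbers of states and actions.

\paragraph{Policies, memory and Nash equilibria.}
A policy draws a private random seed and picks each action as a function of the seed and the signals received so far. For policies $\mu$ of the max-player and $\nu$ of the min-player, let $J_{h}(\mu,\nu)$ be the expected reward at step $h$, and let $V=\sum_{h}J_{h}$. By the minimax theorem,
\[
\Val(G)\coloneqq\max_{\mu}\min_{\nu}V(\mu,\nu)=\min_{\nu}\max_{\mu}V(\mu,\nu).
\]
A pair is an $\eps$-approximate Nash equilibrium if
\[
\NEgap(\mu,\nu)\coloneqq\max_{\mu'}V(\mu',\nu)-\min_{\nu'}V(\mu,\nu')\le\eps.
\]

An \emph{$\ell$-bit policy} enters step $h$ with a memory $e_{h}$ that takes at most $2^{\ell}$ values, with $e_{1}$ fixed. It draws its action from a distribution that depends on $(h,e_{h})$. It then draws $e_{h+1}$ from a distribution that depends on $(h,e_{h})$, its action and its signal. Markov policies use $\log_{2}S$ bits. We let $\ell=\infty$ stand for unrestricted policies.

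\paragraph{Misread states.}
Our upper bound allows any mechanism for the errors.

\begin{definition}
A finite game is \emph{$\rho$-accurate} if it comes with guesses $\hat{z}_{1}:\mathcal{C}\to\mathcal{Z}$ and $\hat{z}_{2}:\mathcal{D}\to\mathcal{Z}$ such that, for all $h,z,a,b$ and $(z',c,d)\sim\PP_{h}(\cdot\mid z,a,b)$, each of the events $\hat{z}_{1}(c)\ne z'$ and $\hat{z}_{2}(d)\ne z'$ has probability at most $\rho$.
\end{definition}

Our lower bounds use one particularly mild mechanism.

\begin{definition}
For a Markov game $M$ and $\rho\in(0,1]$, the game $M^{\rho}$ differs from $M$ only in the min-player's signal. After step $h$ he receives $(s_{h},o_{h+1})$. With probability $1-\rho$ the reading $o_{h+1}$ is $s_{h+1}$, and otherwise it is a uniformly random state.
\end{definition}

The game $M^{\rho}$ is $\rho$-accurate. The max-player sees every state at once, and the min-player knows every state except the current one. The case $\rho=1$ is a pure delay of one step. The likelihoods of any reading under two states have ratio at least
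\begin{equation}
\beta\coloneqq\frac{\rho/S}{1-\rho+\rho/S}\in[\rho/S,\,1],\label{eq:beta}
\end{equation}
and $\beta=1$ when $\rho=1$.

\paragraph{Blocked optimistic-follow-the-regularized-leader.}
Let $G$ be $\rho$-accurate and let $1\le k\le H$. Divide the horizon into $m=\lceil H/k\rceil$ blocks of $k$ steps, padding the last block with steps of reward zero. A \emph{plan} for the max-player is a map $f:\bigcup_{i<k}\mathcal{C}^{i}\to\mathcal{A}$ from the signals received within a block to actions. Plans $g$ for the min-player are defined likewise.

The \emph{block game} $M_{k}$ is the Markov game with horizon $m$, states $\mathcal{Z}$, and plans as actions. Its reward $\bar{r}_{j}(z,f,g)$ is $1/k$ times the expected reward of block $j$ started from $z$. Its kernel $\bar{\PP}_{j}(\cdot\mid z,f,g)$ is the law of the state after that block. Algorithm~\ref{alg:main} runs the algorithm of~\cite{zhang,yangma} on $M_{k}$. For $k=1$ it is their algorithm.

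\begin{algorithm}
\caption{\label{alg:main}Blocked OFTRL}
\textbf{Parameters:} $\eta=\frac{1}{16m^{2}}$, $\ \alpha_{t}=\frac{m+1}{m+t}$, $\ \alpha_{t}^{i}=\alpha_{i}\prod_{i'=i+1}^{t}(1-\alpha_{i'})$, $\ w_{i}=\alpha_{t}^{i}/\alpha_{t}^{1}$.

\textbf{Initialization:} $Q_{j}^{0}\equiv0$ for all $j$, and $Q_{m+1}^{t}\equiv0$ for all $t$.

\textbf{For $t=1,\dots,T$}, viewing $Q_{j}^{t}(z,\cdot,\cdot)$ as a matrix indexed by plans:
\begin{itemize}
\item \textbf{Policy update:} for every block $j$ and state $z$,
\begin{align*}
\mu_{j}^{t}(f\mid z)&\propto\exp\Big(\eta\sum_{i<t}\frac{w_{i}}{w_{t}}[Q_{j}^{i}\nu_{j}^{i}](z,f)+\eta[Q_{j}^{t-1}\nu_{j}^{t-1}](z,f)\Big),\\
\nu_{j}^{t}(g\mid z)&\propto\exp\Big(-\eta\sum_{i<t}\frac{w_{i}}{w_{t}}[(Q_{j}^{i})^{\top}\mu_{j}^{i}](z,g)-\eta[(Q_{j}^{t-1})^{\top}\mu_{j}^{t-1}](z,g)\Big).
\end{align*}
\item \textbf{Value update:} for $j=m,\dots,1$,
\[
Q_{j}^{t}=(1-\alpha_{t})Q_{j}^{t-1}+\alpha_{t}\big(\bar{r}_{j}+\bar{\PP}_{j}[(\mu_{j+1}^{t})^{\top}Q_{j+1}^{t}\nu_{j+1}^{t}]\big).
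\]
\end{itemize}
\textbf{Output:} $\hat{\mu}_{j}=\sum_{t}\alpha_{T}^{t}\mu_{j}^{t}$ and $\hat{\nu}_{j}=\sum_{t}\alpha_{T}^{t}\nu_{j}^{t}$. At the start of block $j$, each player treats the current guess as the true state, draws a plan, and follows it through the block.
\end{algorithm}

\section{Main results and overview of the proof}

We begin with the guarantee for Algorithm~\ref{alg:main}. Recall $K$ from~\eqref{eq:K}.

\begin{theorem}\label{thm:upper}
Let $G$ be $\rho$-accurate and of size $\Lambda$. For an absolute constant $C$, the output of Algorithm~\ref{alg:main} satisfies
\[
\NEgap(\hat{\mu},\hat{\nu})\le\frac{CH^{5}\Lambda^{k}\log\Lambda}{T}+4\rho H\big(\lceil H/k\rceil-1\big).
\]
Each iteration takes $H\Lambda^{O(k)}$ arithmetic operations, and both policies can be played with $2k\log_{2}\Lambda$ bits. The choice $k=\min\{H,1+\lfloor8\rho H^{2}/\eps\rfloor\}\le1+8K$ makes the last term at most $\eps/2$. Moreover, $\Val(G)$ can be computed within $\eps$ in deterministic time $\Lambda^{O(1+K)}$ times a polynomial in the input length and $\log(2+1/\eps)$.
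\end{theorem}

The memory bound is tight for all $H$, $\rho$ and nontrivial $\eps$, even for the player who always sees the state.

\begin{theorem}\label{thm:memory}
There is an absolute constant $C$ such that for all $H$, $\rho\in(0,1]$ and $0<\eps\le H/C$, some Markov game $M$ with horizon $H$ and $S,A,B\le C$ has the following property. If an $\ell$-bit policy $\mu$ in $M^{\rho}$ satisfies $\min_{\nu}V(\mu,\nu)\ge\Val(M^{\rho})-\eps$, then $\ell\ge K/C-4$.
\end{theorem}

For running time, we let $\rho$ and $\eps$ scale as powers of $H$. We use ETH in the form given by the sparsification lemma~\cite{ipz}: satisfiability of 3-CNF formulas with at most $n$ variables and $n$ clauses cannot be decided in time $2^{o(n)}$.

\begin{theorem}\label{thm:time}
There are absolute constants $C,c>0$ such that the following holds. Fix rationals $\rho_{0}\in(0,1]$, $\omega_{1}\ge0$ and $\omega_{2}\le1$ with $\theta\coloneqq\min\{1,2-\omega_{1}-\omega_{2}\}>0$. Put $\rho=\rho_{0}/\lceil H^{\omega_{1}}\rceil$ and $\eps=H^{\omega_{2}}/C$, so that $K=\Theta(H^{\theta})$. Consider the problem of approximating $\Val(M^{\rho})$ within $\eps$, given a Markov game $M$ with horizon $H$, with $S,A,B\le C$, and with entries of $O(\log H)$ bits.
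\begin{enumerate}
\item The problem is EXP-hard, and no deterministic algorithm solves it in time $O(2^{H^{c\theta}})$.
\item Under ETH, no deterministic algorithm solves it in time $2^{o(K/\log K)}$.
\end{enumerate}
\end{theorem}

Both lower bounds rest on the following embedding.

\begin{theorem}\label{thm:embed}
Let $G$ be any finite game with horizon $H$ and size $\Lambda$, and let $\rho\in(0,1]$. There is a Markov game $M$ with horizon $2H$ and $S,A,B\le\Lambda^{O(1)}$ such that
\[
\Val(M^{\rho})=\frac{\beta}{4}\big(2H+\Val(G)\big).
\]
Every $\eps$-approximate Nash equilibrium of $G$ yields a $(\beta\eps/4)$-approximate one of $M^{\rho}$, and conversely. If $G$ is time-homogeneous, then so is $M$, and its rewards and kernel do not depend on $H$.
\end{theorem}

We note three consequences. First, the unmodified algorithm of~\cite{yangma} has an error floor of $O(\min\{H,\rho H^{2}\})$ under misreadings. Policies with bounded memory can lower this floor by at most a constant factor. Polynomial-time algorithms cannot lower it by any power of $H$ in the regimes of Theorem~\ref{thm:time}. Second, take $\omega_{1}=0$ and $\omega_{2}=1$. A fixed error rate of one percent, or a delay of one step, then makes it EXP-complete to approximate the value within a constant fraction of its range. Third, Theorem~\ref{thm:memory} shows that any method that outputs a table indexed by memory values needs time $2^{\Omega(K)}$, with no hypothesis and no logarithmic loss.

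Theorem~\ref{thm:upper} holds because a misreading inside a block is already accounted for by the plans, so only those at the block boundaries cost anything. The lower bounds take three steps.

\paragraph*{Step 1: hiding a state inside a public one.}
At every step, each player secretly supplies a fresh key as part of the action. The hidden state is encrypted and tagged under the max-player's key, and the result is encrypted and tagged under the min-player's key. One step later both must hand their keys back. The max-player cannot cheat safely because the outer encryption hides the inner tag. The min-player cannot cheat safely because he is still unsure of the outer tag. By the time he is sure, it has been replaced (Lemma~\ref{lem:seal}).

\paragraph*{Step 2: from a hidden state to a hidden computer.}
A hidden state of bounded size can manage unbounded secret stacks, by splitting each entry between the players and keeping only a fingerprint (Lemma~\ref{lem:stack}). It can therefore referee an $N$-step contest that is hard to solve, or that requires $\Omega(N)$ bits of memory to win.

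\paragraph*{Step 3: accumulating the advantage.}
The min-player's cheating is caught only with probability of order $\rho$. One contest can therefore carry a stake of only about $\rho H$. We play about $H/N$ contests in sequence, for a total stake of about $\min\{H,\rho H^{2}/N\}$ (Lemma~\ref{lem:accumulate}). This matches the error of blocks of length $N$.

\section{Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1: correcting the guesses at the boundaries.}
Append to each signal the corresponding guess, which does not change the game. Let $G_{k}$ be the game in which, after steps $k,2k,\dots,(m-1)k$, both appended guesses are replaced by the true next state.

Fix a pair of policies and run $G$ and $G_{k}$ with the same randomness. The plays agree until some guess is wrong at a boundary. Given the past, this has probability at most $2\rho$ at each boundary. Since total rewards lie in $[0,H]$,
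\begin{equation}
|V_{G}(\mu,\nu)-V_{G_{k}}(\mu,\nu)|\le2\rho H(m-1)\qquad\text{for all }\mu,\nu.\label{eq:couple}
\end{equation}

\paragraph{Step 2: solving the corrected game.}
Let one player follow a Markov policy of $M_{k}$ in $G_{k}$. Condition on the opponent's seed and on the whole past at the start of a block. The opponent then follows a fixed plan in this block, whereas the first player draws a fresh plan based on the true state. By backward induction over the blocks, the opponent's best payoff is $k$ times the best-response value in $M_{k}$. Hence $\Val(G_{k})=k\Val(M_{k})$, and the gap of $(\hat{\mu},\hat{\nu})$ in $G_{k}$ is $k$ times its gap in $M_{k}$.

Theorem~1 of~\cite{yangma} states that on a Markov game with horizon $m$, rewards in $[0,1]$, and $A'$ and $B'$ actions, these updates give a gap of $O(m^{5}\log(A'B')/T)$. Here $\log(A'B')\le2\Lambda^{k}\log\Lambda$ and $km^{5}\le2H^{5}$. Applying~\eqref{eq:couple} to both terms of the gap proves the stated bound. For the stated $k$, either $m=1$ or $4\rho H(m-1)\le4\rho H^{2}/k\le\eps/2$.

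Given the values of the next block, each stage of $M_{k}$ is a zero-sum game tree with perfect recall and $\Lambda^{O(k)}$ nodes. Its value is computable in time polynomial in its description~\cite{kmvs}. Run backward induction, rounding each value to accuracy $\eps/(4H)$. Stage values are $1$-Lipschitz in the next values, so $k\Val(M_{k})$ is obtained within $km\eps/(4H)\le\eps/2$. Together with~\eqref{eq:couple}, this proves the last claim of the theorem.

\paragraph{Step 3: implementation.}
Since $\alpha_{1}=1$, induction on $t$ gives $Q_{j}^{t}=\bar{r}_{j}+\bar{\PP}_{j}W$ for a vector $W\in\mathbb{R}^{\mathcal{Z}}$. For a sequence $\sigma=(a_{1},c_{1},\dots,c_{i-1},a_{i})$ with $i\le k$, write $f\sim\sigma$ if the plan $f$ produces these actions on these signals. Summing over the trajectories of a block expresses $Q_{j}^{t}(z,f,g)$ as a linear combination of $\Lambda^{O(k)}$ products $\mathbf{1}\{f\sim\sigma\}\mathbf{1}\{g\sim\sigma'\}$.

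The algorithm therefore needs only the probabilities $\Pr[f\sim\sigma]$, and each exponent in the policy update has the form $\sum_{\sigma}\xi_{\sigma}\mathbf{1}\{f\sim\sigma\}$. As in~\cite{farina}, these probabilities are given by
\[
U_{\sigma}=e^{\xi_{\sigma}}\prod_{c}\sum_{a}U_{\sigma ca},\qquad
\Pr[f\sim\sigma ca]=\Pr[f\sim\sigma]\,\frac{U_{\sigma ca}}{\sum_{a'}U_{\sigma ca'}},
\]
where the product is omitted when $i=k$, and $\Pr[f\sim a_{1}]\propto U_{a_{1}}$. This takes $H\Lambda^{O(k)}$ operations per iteration.

To play an output policy, it suffices to remember the guess at the last boundary and the sequence since then, and to draw each action from its conditional distribution. This needs at most $\Lambda^{2k}$ memory values.\qed

\section{Proof of Theorems~\ref{thm:memory}--\ref{thm:embed}}

Our constructions are compared through the following notion.

\begin{definition}
Let $G$ have rewards in $[0,1]$, and let $G'$ have the same horizon and real rewards. We say that $G'$ \emph{emulates} $G$ if, for each player, there are maps $\sharp$ from policies of $G$ to policies of $G'$ and $\flat$ in the other direction such that
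\begin{equation}
J'_{t}(\mu',\nu^{\sharp})\le J_{t}(\mu'^{\flat},\nu),\qquad J'_{t}(\mu^{\sharp},\nu')\ge J_{t}(\mu,\nu'^{\flat})\label{eq:emulate}
\end{equation}
for all steps $t$ and all policies, and such that $\mu'^{\flat}$ is an $\ell$-bit policy whenever $\mu'$ is.
\end{definition}

We call $\mu^{\sharp}$ and $\nu^{\sharp}$ \emph{honest}. We shall verify~\eqref{eq:emulate} through the following observation, which is immediate because rewards in $G$ lie in $[0,1]$.
\begin{itemize}
\item[($\star$)] Suppose plays of $G$ and $G'$ are coupled so that their rewards $R_{t}$ and $R'_{t}$ agree before a random step $\tau\le\infty$. If $\E[R'_{t}\mid\tau=t_{0}]\le0$ for all $t_{0}\le t$, then $\E R'_{t}\le\E R_{t}$. If $\E[R'_{t}\mid\tau=t_{0}]\ge1$ for all $t_{0}\le t$, then $\E R'_{t}\ge\E R_{t}$.
\end{itemize}

Let $G^{\circ}$ be $G$ with an idle step inserted after each step. An idle step pays zero, ignores the actions, sends fixed signals, and leaves the state of $G$ unchanged. One extra hidden bit records whether the current step is idle. Policies of $G$ and $G^{\circ}$ correspond in both directions, with the same rewards and the same number of bits.

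\begin{lemma}\label{lem:seal}
Let $G$ be finite of size $\Lambda$, and let $\rho\in(0,1]$. There is a Markov game $M$ with $S,A,B\le\Lambda^{O(1)}$ and rewards in $[-1,4/\beta-1]$ such that $M^{\rho}$ emulates $G^{\circ}$. When the min-player is honest, no reward exceeds $1$. The game $M$ has two spare states that are never reached, and it depends on the step only through the rewards and kernel of $G^{\circ}$.
\end{lemma}

\noindent The proof is in Section~\ref{sec:seal}.

\medskip

A \emph{stack game} is a game whose hidden state consists of a control state $q$ from a finite set and finitely many stacks of bits, initially empty. Each control state carries an instruction: push a specified bit on a specified stack, pop a specified stack, or do nothing. At step $h$ the instruction is executed and the reward $r_{h}(q,a,b)$ is paid. Then $(q',c,d)$ is drawn from a distribution that depends on $h,q,a,b$ and the popped bit, if any.

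We require that an empty stack is never popped, and that both signals reveal the \emph{type} of the next instruction, meaning everything about it except the bit. The \emph{format} of a stack game is its numbers of control states, stacks, actions and signals.

\begin{lemma}\label{lem:stack}
Every stack game is emulated by a finite game with rewards in $[-1,2]$ whose size depends only on the format.
\end{lemma}

\noindent The proof is in Section~\ref{sec:stack}.

\medskip

A \emph{contest} is a stack game whose rewards vanish before the last step.

\begin{lemma}\label{lem:accumulate}
For every format there is a constant $C_{1}$ such that the following holds. Let $G$ be a contest of that format with horizon $N$. Suppose that $\rho\in(0,1]$, $0<\eps\le H/C_{1}$ and $K\ge C_{1}N$. Then there are a Markov game $M$, with horizon $H$ and $S,A,B\le C_{1}$, and a number $V_{0}$ with the following properties.
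\begin{enumerate}
\item If $\Val(G)\ge2/3$, then $\Val(M^{\rho})>V_{0}+\eps$.
\item Let $\ell\le\infty$. If some $\nu$ in $G$ holds every $\ell$-bit policy to at most $1/3$, then some $\nu$ in $M^{\rho}$ holds every $\ell$-bit policy to less than $V_{0}-\eps$.
\end{enumerate}
For rational data, $M$ and $V_{0}$ are computable in time polynomial in $H$ and the descriptions of $G$ and $\rho$. If the entries of $G$ have $O(1)$ bits, those of $M$ have $O(1)$ times as many bits as $\rho$.
\end{lemma}

\noindent The proof is in Section~\ref{sec:accumulate}. The three theorems now follow.

\paragraph{Proof of Theorem~\ref{thm:embed}.}
Take $M$ from Lemma~\ref{lem:seal}, and write $V'$ for payoffs in $M^{\rho}$. Summing~\eqref{eq:emulate} over $t$ gives
\[
\min_{\nu'}V'(\mu^{\sharp},\nu')\ge\min_{\nu}V(\mu,\nu),\qquad
\min_{\nu}V(\mu'^{\flat},\nu)\ge\min_{\nu'}V'(\mu',\nu').
\]
The symmetric inequalities hold for the min-player. Thus neither map worsens what a policy guarantees, so the values are equal and neither map increases $\NEgap$. Finally, replace each reward $r$ of $M$ by $\beta(r+1)/4\in[0,1]$.\qed

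\paragraph{Proof of Theorem~\ref{thm:memory}.}
Consider the following contest of horizon $N=2n+2$, whose format does not depend on $n$. In each of the first $n$ steps a uniform bit is shown to the max-player, and it is pushed at the next step. In steps $n+2,\dots,2n+1$ the bits are popped and compared with her actions. The last step pays $1$ if all comparisons succeeded, and $0$ otherwise. The signals after step $n$ carry only the instruction types.

This contest has value $1$. For an $\ell$-bit policy, the answers depend on the bits $x\in\{0,1\}^{n}$ only through the memory $e_{n+1}$. The success probability is therefore
\[
2^{-n}\sum_{x}\sum_{e}\Pr[e_{n+1}=e\mid x]\,\Pr[\text{the answers match }x\mid e_{n+1}=e]\le2^{\ell-n}.
\]
This is less than $1/3$ when $\ell\le n-2$.

Let $C=2C_{1}$ and $n=\lfloor K/C\rfloor-1$. If $n<2$ there is nothing to prove. Otherwise $K\ge C_{1}N$, so Lemma~\ref{lem:accumulate} applies. The value of $M^{\rho}$ exceeds $V_{0}+\eps$, while a policy with $\ell\le n-2$ bits guarantees less than $V_{0}-\eps$. Hence a policy as in the theorem has $\ell>n-2>K/C-4$.\qed

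\paragraph{Proof of Theorem~\ref{thm:time}.}
By the time hierarchy theorem, there is an EXP-complete language $\mathcal{L}$ that cannot be decided in time $O(2^{n})$. Lemma~\ref{lem:referee} in the appendix turns instances of $\mathcal{L}$, and also 3-CNF formulas, into contests of fixed format. The value is at least $2/3$ on yes-instances and at most $1/3$ on no-instances. Let $C$ be the larger of the two constants $C_{1}$.

Given such a contest of horizon $N$, choose $H=\Theta(N^{1/\theta})$ large enough that $K\ge CN$. Apply Lemma~\ref{lem:accumulate} with $\ell=\infty$. Comparing an $\eps$-approximation of $\Val(M^{\rho})$ with $V_{0}$ decides the instance, which proves EXP-hardness.

For $\mathcal{L}$ we have $N=O(n^{a})$ with an absolute constant $a$. If $c=1/(2a)$, an algorithm with running time $O(2^{H^{c\theta}})$ would decide $\mathcal{L}$ in time $2^{O(\sqrt{n})}$, a contradiction. For formulas we have $K=\Theta(N)=O(n\log n)$. Running time $2^{o(K/\log K)}$ would then decide satisfiability in time $2^{o(n)}$.\qed

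\subsection{Proof of Lemma~\ref{lem:seal}\label{sec:seal}}

\paragraph{Seals.}
For a message $\xi\in\F_{2}^{n}$, a \emph{key} $\kappa=(x,y)\in\F_{2}^{n}\times\F_{2}$ and a \emph{probe} $u\in\F_{2}^{n}$, define
\[
\Seal(\xi;\kappa,u)\coloneqq\big(\xi+x,\ u,\ y+\langle u,x\rangle\big)\in\F_{2}^{2n+1}.
\]
To \emph{open} a string $(\xi',u,y')$ with a key $(\hat{x},\hat{y})$, test whether $y'=\hat{y}+\langle u,\hat{x}\rangle$, and if so return $\xi'+\hat{x}$. The correct key always returns $\xi$. We use two further facts.
\begin{itemize}
\item[(S1)] For each $\xi$, the map $(\kappa,u)\mapsto\Seal(\xi;\kappa,u)$ is a bijection onto $\F_{2}^{2n+1}$.
\item[(S2)] A fixed wrong key fails for at least half of the probes. Indeed, it fails exactly when the nonzero affine function $y+\hat{y}+\langle u,x+\hat{x}\rangle$ of $u$ equals $1$.
\end{itemize}

\paragraph{The Markov game.}
After adding dummy states, identify the hidden states of $G^{\circ}$ with $\F_{2}^{n}$, where $2^{n}\le4\Lambda$. Identify $\mathcal{C}$ and $\mathcal{D}$ with cyclic groups. The states of $M$ are an initial state, two absorbing states, two spare states, and all triples $(\sigma,\bar{c},\bar{d})\in\F_{2}^{4n+3}\times\mathcal{C}\times\mathcal{D}$.

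An action of the max-player is $(a,\hat{\kappa},\kappa,p)$. Here $a\in\mathcal{A}$, $\hat{\kappa}$ and $\kappa$ are keys for $n$-bit messages, and $p\in\mathcal{C}$. An action of the min-player is $(b,\hat{\lambda},\lambda,p')$. Here $b\in\mathcal{B}$, $\hat{\lambda}$ and $\lambda$ are keys for $(2n+1)$-bit messages, and $p'\in\mathcal{D}$. All these sets have size $\Lambda^{O(1)}$.

Let $r_{t}$ and $\PP_{t}$ denote the reward and kernel of $G^{\circ}$. Step $t$ of $M$ is defined as follows.
\begin{enumerate}
\item At the initial state, let $z_{t}$ be the initial state of $G^{\circ}$. At $(\sigma,\bar{c},\bar{d})$, open $\sigma$ with $\hat{\lambda}_{t}$, open the result with $\hat{\kappa}_{t}$, and call the outcome $z_{t}$. If the first opening fails, the min-player is \emph{convicted}. If it succeeds and the second fails, the max-player is convicted.
\item A conviction moves the game to the corresponding absorbing state. From this step on, the reward is $-1$ if the max-player was convicted, and $4/\beta-1$ if the min-player was.
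\item Otherwise the reward is $r_{t}(z_{t},a_{t},b_{t})$. Draw $(z_{t+1},c_{t},d_{t})\sim\PP_{t}(\cdot\mid z_{t},a_{t},b_{t})$ and independent uniform probes $u_{t},v_{t}$. Set
\begin{equation}
\iota_{t}=\Seal(z_{t+1};\kappa_{t},u_{t}),\quad\sigma_{t}=\Seal(\iota_{t};\lambda_{t},v_{t}),\quad s_{t+1}=(\sigma_{t},\,c_{t}+p_{t},\,d_{t}+p'_{t}).\label{eq:next}
\end{equation}
\end{enumerate}
The reward and the law of $s_{t+1}$ depend only on $t$, $s_{t}$ and the two actions. So $M$ is a Markov game.

\paragraph{Honest policies.}
Say that the max-player \emph{lies} at step $t\ge2$ if $\hat{\kappa}_{t}\ne\kappa_{t-1}$, and that the min-player lies if $\hat{\lambda}_{t}\ne\lambda_{t-1}$. An honest player draws a fresh uniform key and pad at each step and never lies. The player recovers the signals of $G^{\circ}$ by subtracting the pads, and chooses $a_{t}$ or $b_{t}$ by the given policy of $G^{\circ}$.

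The honest min-player can ignore his readings. At step $t$ he knows $s_{1},\dots,s_{t-1}$, and hence $d_{1},\dots,d_{t-2}$. If $t$ is odd, the missing signal $d_{t-1}$ is the fixed idle signal. If $t$ is even, $b_{t}$ has no effect. He is never convicted, because the outer seal always opens with his previous key. Thus no reward exceeds $1$ when he is honest.

\paragraph{Step 1: an arbitrary max-player.}
Given $\mu'$, define $\mu'^{\flat}$ as follows. It runs $\mu'$ and plays the component $a_{t}$. On receiving $c_{t}$, it draws a fresh uniform pair $(\sigma_{t},\bar{d}_{t})$ and shows $\mu'$ the state $(\sigma_{t},c_{t}+p_{t},\bar{d}_{t})$. The components $(\hat{\kappa}_{t},\kappa_{t},p_{t})$ do not affect $c_{t}$, so they can be drawn afterwards, conditionally on $a_{t}$ and the memory of $\mu'$. Hence $\mu'^{\flat}$ needs no more bits than $\mu'$.

Consider the play of $\mu'^{\flat}$ against $\nu$ in $G^{\circ}$, and let $\tau$ be the first step at which $\mu'$ lies. Draw uniform probes $u_{1},u_{2},\dots$ independently of this play, and define $\iota_{t}$ by~\eqref{eq:next}. Let $(\lambda_{t},v_{t})$ be the unique solution of $\Seal(\iota_{t};\lambda_{t},v_{t})=\sigma_{t}$, and put $p'_{t}=\bar{d}_{t}-d_{t}$.

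By (S1), the triple $(\lambda_{t},v_{t},p'_{t})$ is uniform and independent of everything drawn before $(\sigma_{t},\bar{d}_{t})$. So up to and including the actions at step $\tau$, we have built a play of $\mu'$ against $\nu^{\sharp}$ in $M^{\rho}$ with the correct law. Continue it by the rules of $M^{\rho}$. Before $\tau$, every opening returns the true hidden state, so the rewards of the two plays agree.

The event $\tau=t_{0}$ and the keys $\hat{\kappa}_{t_{0}},\kappa_{t_{0}-1}$ are determined by the play in $G^{\circ}$ and the random draws of $\mu'^{\flat}$. They are therefore independent of $u_{t_{0}-1}$. By (S2), the max-player is convicted at $\tau$ with conditional probability at least $1/2$. For $t\ge t_{0}$ this gives
\[
\E[R'_{t}\mid\tau=t_{0}]\le\tfrac{1}{2}\cdot(-1)+\tfrac{1}{2}\cdot1=0.
\]
By ($\star$), the first inequality in~\eqref{eq:emulate} holds.

\paragraph{Step 2: an arbitrary min-player.}
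Given $\nu'$, the policy $\nu'^{\flat}$ runs $\nu'$ and plays the component $b_{t}$. On receiving $d_{t}$, it draws fresh uniform $\iota_{t},\bar{c}_{t},v_{t}$ and forms
\[
s_{t+1}=\big(\Seal(\iota_{t};\lambda_{t},v_{t}),\ \bar{c}_{t},\ d_{t}+p'_{t}\big).
\]
It then draws a reading $o_{t+1}$ of this state and shows $\nu'$ the pair $(s_{t},o_{t+1})$.

Consider the play of $\mu$ against $\nu'^{\flat}$, and let $\tau$ be the first lie of $\nu'$. Let $(\kappa_{t},u_{t})$ solve $\Seal(z_{t+1};\kappa_{t},u_{t})=\iota_{t}$, and put $p_{t}=\bar{c}_{t}-c_{t}$. By (S1), as in Step~1, this couples the play with one of $\mu^{\sharp}$ against $\nu'$ up to and including the actions at step $\tau$. The rewards agree before $\tau$.

Fix $t_{0}\ge2$. Let $W$ consist of the seeds of $\mu$ and $\nu'$ and all draws through step $t_{0}-1$, except $v_{t_{0}-1}$ and $o_{t_{0}}$. Given $W$, the probe $v_{t_{0}-1}$ is uniform, and $s_{t_{0}}$ is a function $s(v_{t_{0}-1})$ of it. The pair $(W,o_{t_{0}})$ determines the event $\tau=t_{0}$ and the keys $\hat{\lambda}_{t_{0}},\lambda_{t_{0}-1}$. By Bayes' rule and~\eqref{eq:beta}, every probe $v$ satisfies
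\[
\Pr[v_{t_{0}-1}=v\mid W,o_{t_{0}}]=\frac{\Pr[o_{t_{0}}\mid s(v)]}{\sum_{v'}\Pr[o_{t_{0}}\mid s(v')]}\ge\beta\,2^{-(2n+1)}.
\]
By (S2), the min-player is convicted at $\tau$ with conditional probability at least $\beta/2$. All rewards are at least $-1$, so for $t\ge t_{0}$,
\[
\E[R'_{t}\mid\tau=t_{0}]\ge\frac{\beta}{2}\Big(\frac{4}{\beta}-1\Big)-\Big(1-\frac{\beta}{2}\Big)=1.
\]
By ($\star$), the second inequality in~\eqref{eq:emulate} holds.\qed

\subsection{Proof of Lemma~\ref{lem:stack}\label{sec:stack}}

Let $\F=\F_{13}$, and view vectors in $\F^{5}$ as polynomials of degree at most $4$. Two distinct vectors differ at a uniformly random point with probability at least $9/13>2/3$.

\paragraph{The finite game.}
The hidden state keeps $q$, and replaces stack $i$ by a fingerprint $\varphi_{i}\in\F^{4}$, initially zero. We add two absorbing states. The actions become $(a,\hat{X})$ and $(b,\hat{Y})$, and the signals become $(c,X)$ and $(d,Y)$, with all new components in $\F^{5}$. Instructions are executed as follows.
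\begin{itemize}
\item \emph{Push $\gamma$ on stack $i$.} Draw $X\in\F^{5}$ and $u,v\in\F$ independently and uniformly. Put $Y=(\gamma,\varphi_{i})-X$, and then replace $\varphi_{i}$ by $(u,X(u),v,Y(v))$.
\item \emph{Pop stack $i$,} where $\varphi_{i}=(u,x,v,y)$. If $\hat{X}(u)\ne x$, convict the max-player. Otherwise, if $\hat{Y}(v)\ne y$, convict the min-player. Otherwise set $(\gamma,\varphi_{i})=\hat{X}+\hat{Y}$ and return the bit $\mathbf{1}\{\gamma\ne0\}$.
\end{itemize}
At steps without a push, $X$ and $Y$ are independent and uniform. From a conviction on, the reward is $-1$ if the max-player was convicted, and $2$ if the min-player was. Everything else is as in the stack game.

An honest player follows the given policy, and at each pop returns the share received at the matching push. This is possible because the instruction types are announced. Returning anything else at a pop is a \emph{lie}. Until the first lie, each pop restores the bit and the fingerprint stored by the matching push. So $\varphi_{i}$ is the fingerprint of the top entry whenever stack $i$ is nonempty, and the control state evolves as in the stack game.

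\paragraph{Arbitrary players.}
Given $\mu'$, let $\mu'^{\flat}$ run it, play the component $a$, and append a fresh uniform $X$ to each signal. As before, this needs no extra memory. Consider its play against $\nu$, and let $\tau$ be the first lie. Draw the points $u,v$ of all pushes independently of this play, and define the shares $Y$ and the fingerprints by the rules above. Up to and including the actions at step $\tau$, this is a play of $\mu'$ against $\nu^{\sharp}$, with the same rewards before $\tau$.

The step $\tau$, the matching push and the two vectors $X\ne\hat{X}$ are all determined independently of the points. Hence the max-player is convicted at $\tau$ with conditional probability at least $2/3$. Every reward from $\tau$ on then has conditional mean at most $\frac{2}{3}(-1)+\frac{1}{3}\cdot2=0$.

For the min-player, note that the shares of a push can equally be generated by drawing $Y$ uniformly and solving for $X$. The same coupling then applies. The honest max-player passes her test at $\tau$, so the min-player is convicted with conditional probability at least $2/3$. Every reward from $\tau$ on has conditional mean at least $\frac{2}{3}\cdot2-\frac{1}{3}=1$. Now ($\star$) gives~\eqref{eq:emulate}.\qed

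\subsection{Proof of Lemma~\ref{lem:accumulate}\label{sec:accumulate}}

\paragraph{Step 1: one episode.}
Apply Lemma~\ref{lem:stack} to $G$, rescale the rewards by $r\mapsto(r+1)/3$, and apply Lemma~\ref{lem:seal}. This gives a Markov game $M_{0}$ whose sizes $S,A,B$ depend only on the format. The last step of $G$ corresponds to step $L=2N-1$ of $M_{0}$.

Let $R$ be the reward at step $L$, and define the \emph{score}
\[
\zeta\coloneqq\frac{\beta}{4}\Big(R-\frac{1}{2}\Big)\in\Big[-\frac{3\beta}{8},\,1\Big].
\]
It is a function of the state and the actions at that step. We now apply~\eqref{eq:emulate} twice.

Under the hypothesis of part~1, the max-player has a policy in $M_{0}^{\rho}$ with $\E R\ge5/9$ against every opponent. For this policy,
\begin{equation}
\E\zeta\ge\frac{\beta}{72},\qquad\E|\zeta|\le\E\zeta+\frac{3\beta}{4}\le55\,\E\zeta.\label{eq:score}
\end{equation}
Under the hypothesis of part~2, the min-player has an honest policy with $\E R\le4/9$ against every $\ell$-bit opponent. Since he is honest, $R\le1$ and thus $\zeta\le\beta/8$. Therefore~\eqref{eq:score} holds with $-\zeta$ in place of $\zeta$.

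\paragraph{Step 2: many episodes.}
Name the spare states $\mathsf{win}$ and $\mathsf{lose}$, and make them absorbing. Take $C_{1}\ge4$, so that $H\ge4N>2L$. Put
\[
m=\lfloor H/(2L)\rfloor\ge H/(8N),\qquad H'=H-mL\ge H/2.
\]
The game $M$ runs $m$ consecutive episodes, each consisting of the first $L$ steps of $M_{0}$, and pays zero throughout. The last transition of each episode is changed. If the game is not already at $\mathsf{win}$ or $\mathsf{lose}$, it moves to $\mathsf{win}$ with probability $\max\{\zeta,0\}$, to $\mathsf{lose}$ with probability $\max\{-\zeta,0\}$, and to the initial state otherwise.

For the remaining $H'$ steps the state is frozen. The reward is $1$ at $\mathsf{win}$, $0$ at $\mathsf{lose}$, and $1/2$ elsewhere. With $V_{0}=H'/2$, every pair of policies satisfies
\[
V-V_{0}=\frac{H'}{2}\,\Delta,\qquad\Delta\coloneqq\Pr[\mathsf{win}]-\Pr[\mathsf{lose}].
\]

For part~1, let the max-player use the policy from Step~1 in every episode, with a fresh seed each time. Condition on the opponent's seed and on any past after which an episode begins at the initial state. The opponent then acts as a policy of $M_{0}^{\rho}$, so~\eqref{eq:score} holds conditionally.

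Let $\pi_{j}$ be the probability that the game is at the initial state after $j-1$ episodes, and let $\E_{j}$ denote expectation in episode $j$ given this event. Then $\Delta=\sum_{j=1}^{m}\pi_{j}\E_{j}\zeta$. The sequence $\pi_{j}$ is non-increasing, so~\eqref{eq:score} yields
\[
\Delta\ge\frac{m\beta\,\pi_{m+1}}{72},\qquad1-\pi_{m+1}=\sum_{j=1}^{m}\pi_{j}\E_{j}|\zeta|\le55\,\Delta.
\]
Use the first bound if $\pi_{m+1}\ge1/2$, and the second otherwise. In both cases $\Delta\ge\min\{1,m\beta\}/144$. Since $\beta\ge\rho/S$, we obtain
\[
V-V_{0}\ge\min\Big\{\frac{H}{576},\ \frac{\rho H^{2}}{4608\,SN}\Big\}.
\]
Take $C_{1}=\max\{5000S,A,B\}$. The assumptions give $\eps\le H/C_{1}$ and $\eps\le\rho H^{2}/(C_{1}N)$, so the right-hand side exceeds $\eps$.

For part~2, note that an $\ell$-bit policy, conditioned on the past and on its current memory, acts in the next episode as an $\ell$-bit policy. The same calculation therefore applies to $-\zeta$ and $-\Delta$.

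Finally, all tables have bounded size, and each entry of $M$ is obtained from $\rho$ and the entries of $G$ by a bounded number of arithmetic operations. This proves the claims about computation.\qed

\section{Discussion}

We have shown that the cost of misreading the state in a two-player zero-sum Markov game is governed by $K=\min\{H,\rho H^{2}/\eps\}$. For games of bounded size, blocked OFTRL uses the optimal amount of memory up to a constant factor. Under ETH, the exponent of its running time is optimal up to a logarithm.

The results have limits that suggest further work. First, the unconditional time bound has exponent $K^{\Omega(1)}$, and we do not know how to bring it close to $K$ without a hypothesis. Second, our lower bounds use the fact that a player does not see the opponent's actions, which is harmless when $\rho=0$. Revealing the rewards would change nothing in our hard games, but the trade-off when actions are revealed late remains open. Third, the constants are large, and we have not looked for the smallest hard games. Lastly, our bounds concern $\rho>0$ and say nothing about the best power of $H$ in the fully observed setting of~\cite{yangma}.

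\appendix

\section{Referees as stack games}

This appendix supplies the contests used for Theorem~\ref{thm:time}. We rely on the following theorem of Feige and Kilian~\cite{fk}. For every language $\mathcal{L}\in\mathrm{EXP}$, there is a probabilistic polynomial-time referee who exchanges private messages with two players and then accepts or rejects. If $x\in\mathcal{L}$, the first player has a randomized strategy that makes the referee accept with probability at least $2/3$ against every opponent. If $x\notin\mathcal{L}$, the second player has one that makes the referee reject with probability at least $2/3$ against every opponent.

\begin{lemma}\label{lem:referee}
In each case below, there is a polynomial-time map from instances to contests of a fixed format with entries of $O(1)$ bits. Yes-instances have value at least $2/3$, and no-instances have value at most $1/3$.
\begin{enumerate}
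\item For any fixed $\mathcal{L}\in\mathrm{EXP}$, the horizon is polynomial in the length of the instance.
\item For satisfiability of 3-CNF formulas with at most $n$ variables and $n$ clauses, the horizon is $O(n\log n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A stack game of fixed format simulates a fixed multi-tape probabilistic Turing machine with constant-factor overhead. Each tape is held as two stacks, one on either side of the head. The first kernels, which may depend on the step, push the input and enough blanks that no stack ever empties. Later kernels toss the machine's coins. Messages travel one bit at a time, through the actions and the private signals. Once the machine halts, the game idles until a prescribed last step, and then pays $1$ for acceptance and $0$ for rejection. It remains to check that announcing the instruction types is harmless.

For part~1, make the referee oblivious, so that its head movements and the timing of its messages depend only on the input length. Padding the messages and sweeping the tapes achieves this with polynomial overhead. The instruction types then carry no information, and the contest is the refereed game.

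For part~2, the max-player sends an $n$-bit assignment, which the machine stores and forwards to the min-player. He replies with $n$ bits that mark one clause. The machine rejects exactly when he marks a single clause and that clause is false. It finds the clause by scanning the $O(n\log n)$ bits of the formula. It finds each of the three variables by decrementing a binary counter while moving along the assignment. This takes $O(n\log n)$ steps. The instruction types follow a fixed schedule until both players have made all their decisions. The value is $1$ if the formula is satisfiable, and $0$ otherwise.
\end{proof}

\end{document}
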